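# Convolutional Networks Learn at the Rate of a Single Patch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax risk of regression over norm-bounded convolutional networks of fixed depth and filter size, uniformly over the number of filters, the image size, the pooling factors and the distribution of the images. When the activations above the first layer are analytic, interactions of all orders between patches leave the exponent of the rate unchanged: it is the exponent of a single patch. We prove this for analytic, Sobolev and ReLU first layers. For networks such as tanh networks, the risk from $\ell$ examples is $\ell^{-1+o(1)}$, and we find the exact asymptotics of the $o(1)$. It is governed by the enumeration of rooted trees and is attained by regularized least-squares. In contrast, one ReLU layer placed after pooling limits the exponent to $1/2$.

## 1 Introduction

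A convolutional network applies the same filters at every position of an image, averages the responses, and repeats. Both the number of positions and the number of filters can be very large. A statistical theory of these networks should therefore give rates that depend on neither.

Scetbon and Harchaoui [21] approached this question through functional ANOVA. In Lin's tensor product models [11], interactions of bounded order cost only logarithmic factors over the one-dimensional rate, and [21] proposes that a convolutional network likewise learns at the rate of one patch. For $n$ patches of dimension $d$, they embed the networks in a reproducing kernel Hilbert space (RKHS) and obtain, under a source condition, the rate $(\log\ell)^{(d-1)\min(D,n)}/\ell$. Their theorem assumes a bounded density and upper activations that compose to a polynomial of degree $D$, and its constants depend on $n$. Standard activations produce interactions of every order. The corresponding rate $(\log \ell)^{(d-1)n}/\ell$ says nothing once $n\ge\log\ell$. For such networks, the bounds we know that are free of both width and image size have order $\ell^{-1/2}$.

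We show that the single-patch principle holds with no restriction on the order of interaction, the image size or the distribution. The reason is weight sharing combined with pooling, which the kernel of [21] does not record. A pooled layer can only form *symmetric* products of the features below it. The harmonics of a deep network are thus indexed by unordered rooted trees of bounded height, and there are few of these.

Let $\mathfrak R_\ell$ be the minimax risk of the worst architecture with $N$ layers and filters of size $\kappa$. Suppose that the harmonic coefficients of the first layer decay like $e^{-ak}$, and set $c_0=2\kappa\zeta(d)a^{-(d-1)}$, where $\zeta$ is Riemann's function. Our main theorem states that
$$
\log(\ell\,\mathfrak R_\ell)\sim
\begin{cases}
d\,c_0^{1/d}\left(\dfrac{\log\ell}{2(d-1)}\right)^{1-1/d}, & N=2,\\[3mm]
\dfrac{\log\ell}{2}\left(\dfrac{c_0}{\log^{(N-1)}\ell}\right)^{1/(d-1)}, & N\ge3,
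\end{cases}
$$
where $\log^{(j)}$ is the $j$-fold logarithm. The weight bound and the activations of the upper layers do not appear in the formula.

We also prove that Sobolev first layers give $\ell^{-2s/(2s+d-1)+o(1)}$ and ReLU first layers give $\ell^{-(d+2)/(2d+1)+o(1)}$, the single-patch rates in both cases. Finally, we show that the principle fails if a ReLU follows a pooling operation. The proofs are in the appendices.

## 2 Basic Notions

**Images and harmonics.** As in [21], an image is a point $X=(X_1,\dots,X_n)$ of $\mathcal I=(S^{d-1})^n$, with $d\ge2$. Its distribution $P$ is arbitrary, so patches may overlap. Throughout, $m=d-1$.

Give the sphere its uniform probability measure. Let $(Y_k^l)_{l\le\alpha_k}$ be an orthonormal basis of the spherical harmonics of degree $k$, and let $\Pi_k$ be the projection onto their span. Then
$$\sum_l (Y_k^l)^2=\alpha_k,\qquad \alpha_k\sim \frac{2k^{m-1}}{(m-1)!}. \tag{1}$$

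**ANOVA components.** A square-integrable function of independent variables is an orthogonal sum of components, one for each subset of the variables. The *top component* is obtained by centering in every variable. It vanishes if the function omits a variable.

**Notation.** We write $\operatorname{aco}$ for the absolutely convex hull and $\overline{\operatorname{aco}}$ for its uniform closure. Constants and $o(1)$ terms may depend on $d,N,\kappa,L$, the first layer and the activations. They never depend on $n$, the pooling factors, the numbers of filters or $P$.

## 3 Pooled Networks and Multi-Layer Kernels

**Architectures.** An architecture $\mathcal A$ consists of finite sets of positions $U_1=\{1,\dots,n\},U_2,\dots,U_N,U_{N+1}=\{*\}$ and of operators
$$A^j_th(X,u)=\sum_{v\in U_j}\gamma^j_t(u,v)\,h(X,v),\qquad \sum_v|\gamma_t^j(u,v)|\le1,$$
for $j\le N$, $t\le\kappa$ and $u\in U_{j+1}$. The operator $A_t^j$ pools a channel and reads the $t$-th entry of the window at $u$. This covers average and Gaussian pooling of any size, strides and zero padding. The prediction layer reads at most $\kappa$ pooled values per channel, as in global average pooling.

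**Function space.** Let $\mathcal G$ be the set of first-layer units, which are functions on $S^{d-1}$. Given $L>0$ and activations $\sigma_2,\dots,\sigma_N$, define
$$
\begin{aligned}
\mathcal C_1&=\overline{\operatorname{aco}}\{(X,u)\mapsto g(X_u):g\in\mathcal G\},\\
\mathcal P_j&=L\operatorname{aco}\bigcup_{t\le\kappa}A_t^j\mathcal C_j,\\
\mathcal C_{j+1}&=\overline{\operatorname{aco}}\{\sigma_{j+1}(b+p):|b|\le L,\ p\in\mathcal P_j\},
\end{aligned}
$$
and let $\mathcal F_{\mathcal A}=\mathcal P_N$. Up to uniform limits, these are the networks with any numbers of filters in which every filter above the first layer has $\ell_1$ norm at most $L$. All these classes are bounded uniformly in $\mathcal A$.

**First layer.** We consider three cases.

- **(G)** $\mathcal G$ is a uniformly bounded, $O(d)$-invariant set of continuous functions, and $\omega_k:=\sup_{g\in\mathcal G}\|\Pi_kg\|_2$ satisfies $\omega_k^{1/k}\to e^{-a}$ with $0<a<\infty$.
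- **(S)** $\mathcal G=\{g:\sum_k(1+k)^{2s}\|\Pi_kg\|_2^2\le1\}$ is the unit ball of $H^s$, with $s>m/2$.
- **(R)** $\mathcal G=\{x\mapsto\langle w,x\rangle_+:\|w\|=1\}$. In this case we set $s=(d+2)/2$.

Case (G) is the counterpart of the geometric decay assumed in [21]. The units $\tanh(\langle w,x\rangle+b)$ with $\|w\|,|b|\le L_1$ satisfy it with $a=\operatorname{arcsinh}(\pi/(2L_1))$.

**Upper layers.** An activation is *analytic* if it is real-analytic on $\mathbb R$ and not constant. It is *regular* if, in addition, for some $C$,
$$\max_{|b|\le L}|\sigma^{(q)}(b)|\ge(q+1)^{-Cq}\qquad(q\ge1). \tag{2}$$
The tanh, logistic, softplus, erf, GELU and exponential activations are regular. These examples are checked in Lemma E.3.

**Example (tree architectures).** A block of depth $1$ is a patch. A block of depth $j+1$ is a $\kappa\times n_j$ array of blocks of depth $j$, and $A_t^j$ averages over row $t$. The image is one block of depth $N$, and each $A_t^N$ is the identity. This is non-overlapping average pooling with windows $n_1,\dots,n_{N-1}$, alternating with strided convolutions. Elements of $\mathcal C_j$ are functions of a block of depth $j$, and $\mathcal F_{\mathcal A}=L\,\mathcal C_N$.

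**Definition 3.1.** An *envelope* of a class $\mathcal C$ consists of a countable set $\mathcal T$, energies $E_\tau\ge0$ with finite sublevel sets, measurable features $\phi=(\phi_\tau)_{\tau\in\mathcal T}$ and a radius $B$ such that

- (E1) $\sum_\tau e^{2E_\tau}\phi_\tau^2\le1$ at every point;
- (E2) every $h\in\mathcal C$ equals $\langle w,\phi\rangle$ for some $w$ with $\|w\|_2\le B$.

**Proposition 3.2.** *Assume (G) or (S), and let $\sigma_2,\dots,\sigma_N$ be analytic. Each $\mathcal C_j$ has an envelope $\phi^j$ whose index set $\mathcal T_j$, energies and radius do not depend on $\mathcal A$.*

*The set $\mathcal T_1$ indexes the spherical harmonics. Under (G), $E_{k,l}\sim ak$. Under (S), $E_{k,l}=s'\log(1+k)$ for any chosen $0<s'<s-m/2$.*

*For some constants $J_j$ and $\Delta_j\ge0$, the set $\mathcal T_{j+1}$ consists of the pairs $(i,\nu)$, where $1\le i\le J_j$ and $\nu$ is a finitely supported multi-index on $\{1,\dots,\kappa\}\times\mathcal T_j$. The energies are*
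$$E_{(i,\nu)}=\sum_{t,\tau}\nu_{t,\tau}\tilde E_\tau,\qquad \tilde E_\tau=\max(1,E_\tau-\Delta_j). \tag{3}$$

An index is thus a labelled root with a multiset of subtrees, and its leaves carry spherical harmonics. The RKHS of
$$K_{\mathcal A}(X,X')=\sum_{t\le\kappa}\langle A_t^N\phi^N(X,*),A_t^N\phi^N(X',*)\rangle$$
contains $\mathcal F_{\mathcal A}$ in a ball whose radius does not depend on $\mathcal A$. For entire activations one can take $J_j=1$. The construction then gives a convolutional kernel in the style of [13, 3], alternating pooling with maps $x\mapsto1/(2-cx)$.

## 4 Spectral Analysis of Pooled Networks

Let $M_N(E)=\#\{\tau\in\mathcal T_N:E_\tau\le E\}$. Under (G), put $c_0=2\kappa\zeta(d)a^{-m}$ and
$$\Phi_2(E)=d\,c_0^{1/d}\Big(\frac Em\Big)^{m/d},\qquad \Phi_N(E)=E\Big(\frac{c_0}{\log^{(N-2)}E}\Big)^{1/m}\quad(N\ge3).$$
In all cases $\Phi_N(E)=o(E)$. The first result controls the spectrum under every distribution.

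**Proposition 4.1.** *In the setting of Proposition 3.2, let $T$ be the integral operator of $K_{\mathcal A}$ on $L^2(P)$. For all $\lambda,E>0$,*
$$\operatorname{Tr}\big[T(T+\lambda)^{-1}\big]\le\kappa\big(M_N(E)+e^{-2E}/\lambda\big). \tag{4}$$
*Under (G) and for $N\ge2$, $\log M_N(E)\le(1+o(1))\Phi_N(E)$. Under (S), $M_N(E)\le C_\beta e^{\beta E}$ for every $\beta>m/s'$.*

The second result shows that the networks themselves are as rich as their envelope.

**Proposition 4.2.** *Assume (G), $N\ge2$ and regular activations. For all large $E$ there are positive integers $q_1,\dots,q_{N-1},M$ with*
$$\prod_j(\kappa q_j)\le E,\qquad \log M\sim\Phi_N(E),$$
*and with the following property. For every tree architecture with windows $n_j\ge q_j$, there are a distribution $P$ and centered orthonormal functions $\psi_1,\dots,\psi_M\in L^2(P)$ such that $e^{-E}\psi_i\in\mathcal C_N$. If $n_j=q_j$ for all $j$, then $P$ is uniform on $\mathcal I$.*

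## 5 Regularized Least-Squares and Minimax Rates

**Setting.** We observe $\ell$ independent copies of $(X,Y)$, where $X\sim P$ and $Y=f(X)+\xi$ with independent standard Gaussian noise $\xi$. The architecture is known. Define
$$\mathfrak R_\ell(\mathcal A)=\inf_{\hat f}\sup_{P,\ f\in\mathcal F_{\mathcal A}}\mathbb E\|\hat f-f\|_{L^2(P)}^2,\qquad \mathfrak R_\ell=\sup_{\mathcal A}\mathfrak R_\ell(\mathcal A).$$
The last supremum runs over all image sizes and all architectures with the given $N$ and $\kappa$. The regularized least-squares (RLS) estimator minimizes the mean squared residual plus $\lambda$ times the squared norm in the RKHS of $K_{\mathcal A}$.

**Theorem 5.1.** *Assume (G), $N\ge2$ and regular activations $\sigma_2,\dots,\sigma_N$. Then*
$$\mathfrak R_\ell=\frac1\ell\exp\Big((1+o(1))\,\Phi_N\big(\tfrac12\log\ell\big)\Big).$$
*RLS with $\lambda=1/\ell$ attains the upper bound, for which analytic activations suffice. The lower bound holds for every tree architecture whose windows are at least $\log\ell$. It also holds with $P$ known and uniform, for a suitable tree architecture with at most $\log\ell$ patches.*

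**Role of the image size.** At this level of precision, the cost of additional patches stops growing by the time $n=\log\ell$. No larger image and no dependence between patches makes the problem harder.

**Role of the depth.** Since $\Phi_N=o(\Phi_{N+1})$, every layer strictly increases the minimax risk, but no fixed depth changes its exponent.

**Theorem 5.2.** *Assume (S) or (R), $N\ge1$ and analytic activations $\sigma_2,\dots,\sigma_N$. Then*
$$\mathfrak R_\ell=\ell^{-\frac{2s}{2s+d-1}+o(1)}.$$
*Under (S), RLS attains every smaller exponent. Under (R), the exponent is $(d+2)/(2d+1)$, and least-squares over $\mathcal F_{\mathcal A}$ attains the rate.*

A ReLU is therefore compatible with the single-patch principle when it acts before the first pooling. It is not compatible when it acts afterwards.

**Theorem 5.3.** *Assume (G), (S) or (R), and $N\ge2$. Let $\sigma_2$ be the ReLU, and let each later activation be the ReLU or analytic. Then $\mathfrak R_\ell\ge\ell^{-1/2-o(1)}$ for every $d\ge2$.*

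## 6 Related Works

The closest work is [21], from which we take the image model, the use of an RKHS containing networks of all widths, and the ANOVA viewpoint. Earlier embeddings of networks in an RKHS appear in [27, 3]. Rates governed by the patch dimension are known for kernels with one convolutional layer [2, 6, 17]. Bietti [2] also analyzes pooling in deeper kernels with polynomial upper layers, with bounds of order $\ell^{-1/2}$. For deep ReLU kernels, the exponents in [4] depend on the receptive field on which the target depends. Norm-based bounds such as [7] are free of the width but have order at best $\ell^{-1/2}$. Parameter counts [12] are free of the image size but not of the width. Width-independent compression of deep networks is studied in [25].

Splitting a compact set into finitely many cells and expanding in Taylor series on each is the method of Cohen and DeVore [5] for widths under holomorphic maps. Their theorem loses $1$ in the exponent at each application, whereas (E1) and (E2) pass through pooling and activation without such a loss. Iterated logarithms of our form are known from rooted trees of bounded height [19] and polynilpotent Lie algebras [20].

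The exponent in case (R) is that of shallow ReLU networks [22, 26]. Our multiscale decomposition of one ReLU unit is in the spirit of [14, 22]. The additional step is to carry it through products and analytic layers.

## 7 Conclusion

With shared weights, linear pooling and analytic upper layers, the patch determines the statistical exponent of a convolutional network, whatever the order of the interactions. The results are asymptotic at fixed depth, filter size and weight bound, and the constants in our proofs grow very quickly with these parameters. Growing depth and max pooling are not covered.

## References

1. F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
2. A. Bietti. Approximation and learning with deep convolutional models: a kernel perspective. *ICLR*, 2022.
3. A. Bietti, J. Mairal. Group invariance, stability to deformations, and complexity of deep convolutional representations. *JMLR*, 2019.
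4. F. Cagnetta, A. Favero, M. Wyart. What can be learnt with wide convolutional neural networks? *ICML*, 2023.
5. A. Cohen, R. DeVore. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.*, 2016.
6. A. Favero, F. Cagnetta, M. Wyart. Locality defeats the curse of dimensionality in convolutional teacher-student scenarios. *NeurIPS*, 2021.
7. N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
8. G. H. Hardy, S. Ramanujan. Asymptotic formulae for the distribution of integers of various types. *Proc. London Math. Soc.*, 1917.
9. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
10. T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
11. Y. Lin. Tensor product space ANOVA models. *Ann. Statist.*, 2000.
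12. P. Long, H. Sedghi. Generalization bounds for deep convolutional neural networks. *ICLR*, 2020.
13. J. Mairal, P. Koniusz, Z. Harchaoui, C. Schmid. Convolutional kernel networks. *NeurIPS*, 2014.
14. J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.
15. J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
16. R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
17. T. Misiakiewicz, S. Mei. Learning with convolution and pooling operations in kernel methods. *NeurIPS*, 2022.
18. J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.
19. P. P. Pach, G. Pluhár, A. Pongrácz, C. Szabó. The number of rooted trees of given depth. *Electron. J. Combin.*, 2013.
20. V. M. Petrogradsky. Growth of finitely generated polynilpotent Lie algebras and groups, generalized partitions, and functions analytic in the unit circle. *Int. J. Algebra Comput.*, 1999.
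21. M. Scetbon, Z. Harchaoui. Harmonic decompositions of convolutional networks. *ICML*, 2020.
22. J. W. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.
23. G. Szegő. *Orthogonal Polynomials*. AMS, 1975.
24. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
25. H.-Y. Wang, M. Wang, L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.
26. Y. Yang, D.-X. Zhou. Nonparametric regression using over-parameterized shallow ReLU neural networks. arXiv:2306.08321.
27. Y. Zhang, J. D. Lee, M. I. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*, 2016.

---

Appendices A, B and C prove the results of Sections 3, 4 and 5. Appendix D states the results we quote, and Appendix E contains three lemmas.

## A Pooled Networks and Multi-Layer Kernels

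### A.1 Proof of Proposition 3.2

The functions $\langle w,\phi\rangle$ with $\|w\|\le B$ form an absolutely convex set. By weak compactness, this set is closed under pointwise limits. It therefore suffices to check (E2) on generators.

**First layer.** Under (G), put $\bar\omega_k=\max(\omega_k,e^{-ak})$ and
$$\phi_{k,l}(X,u)=c\,(k+1)\bar\omega_kY_k^l(X_u),\qquad E_{k,l}=\max\big\{0,-\log\big((k+1)^2\bar\omega_k\sqrt{\alpha_k}\big)\big\}.$$
Then $E_{k,l}\sim ak$, and (E2) holds with $B^2=c^{-2}\sum_k(k+1)^{-2}$. Under (S), put $\phi_{k,l}=c(1+k)^{-s}Y_k^l(X_u)$ and $B=1/c$. In both cases (1) gives (E1) for small $c$.

**Pooling.** Let $\phi$ be an envelope of $\mathcal C_j$ with radius $B$. Set $z=(A_t^j\phi_\tau)_{t,\tau}$, a function of $(X,u)$. The constraint (E1) is absolutely convex, so $z$ takes values in
$$\mathcal E=\Big\{z:\sum_{t,\tau}e^{2E_\tau}z_{t,\tau}^2\le\kappa\Big\}.$$
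This ellipsoid is compact in $\ell_2$ and does not depend on $\mathcal A$. Every $p\in\mathcal P_j$ equals $\langle w,z\rangle$ with $\|w\|\le LB$.

**Activation.** Let $\sigma=\sigma_{j+1}$. By analyticity, there are $C_\sigma,\rho>0$ such that $|\sigma^{(q)}(x)|\le C_\sigma q!\rho^{-q}$ for all $q\ge0$ and $|x|\le L+LB\sqrt\kappa$. Put
$$\Lambda=2LB/\rho,\qquad \Delta_j=\max\{0,\log(4\Lambda\sqrt\kappa)\}.$$
Partition $\mathcal E$ into Borel cells $\mathcal E_1,\dots,\mathcal E_{J_j}$ of diameter at most $1/(2e\Lambda)$, and choose $z_i\in\mathcal E_i$. For $z\in\mathcal E_i$, let $y=\Lambda(z-z_i)$. Since $e^{2\tilde E_\tau}\le e^2+e^{2E_\tau-2\Delta_j}$,
$$\sum_{t,\tau} e^{2\tilde E_\tau}y_{t,\tau}^2\le e^2\Lambda^2\|z-z_i\|^2+4\kappa\Lambda^2e^{-2\Delta_j}\le\tfrac12 .$$
Define
$$\phi'_{(i,\nu)}=2^{-1/2}\,\mathbf 1\{z\in\mathcal E_i\}\,\Big(\frac{|\nu|!}{\nu!}\Big)^{1/2}y^\nu,$$
with the energies (3). Their sublevel sets are finite because $\tilde E_\tau\ge1$. By the multinomial theorem, the sum in (E1) is at most $\frac12\sum_{q\ge0}2^{-q}=1$.

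On $\mathcal E_i$ we have $|\langle w/\Lambda,y\rangle|\le\rho/2$, and so
$$\sigma(b+\langle w,z\rangle)=\sum_{q\ge0}a_{i,q}\langle w/\Lambda,y\rangle^q,\qquad a_{i,q}=\frac{\sigma^{(q)}(b+\langle w,z_i\rangle)}{q!}.$$
This function equals $\langle w',\phi'\rangle$ with $w'_{(i,\nu)}=\sqrt2\,a_{i,|\nu|}(|\nu|!/\nu!)^{1/2}(w/\Lambda)^\nu$. Finally,
$$\|w'\|^2\le2J_jC_\sigma^2\sum_{q\ge0}4^{-q},$$
which proves (E2). If $\sigma$ is entire, $\rho$ may be taken so large that a single cell with $z_1=0$ suffices. ∎

## B Spectral Analysis of Pooled Networks

### B.1 Proof of Proposition 4.1

The nonzero eigenvalues of $T$ are those of $\Sigma=\mathbb E[z\otimes z]$, where $z=(A_t^N\phi^N_\tau)_{t,\tau}$. The diagonal entries of $\Sigma(\Sigma+\lambda)^{-1}$ are at most $\min(1,\mathbb Ez_{t,\tau}^2/\lambda)$. Moreover $\sum_t\sum_{E_\tau>E}z_{t,\tau}^2\le\kappa e^{-2E}$. This gives (4).

For $\beta>0$, let $Z_j(\beta)=\sum_{\tau\in\mathcal T_j}e^{-\beta E_\tau}$, and define $\tilde Z_j$ in the same way from $\tilde E_\tau$. Then $M_N(E)\le e^{\beta E}Z_N(\beta)$. By (3), $Z_{j+1}(\beta)=J_j\prod_\tau(1-e^{-\beta\tilde E_\tau})^{-\kappa}$. Hence
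$$\log Z_{j+1}(\beta)=\log J_j+\kappa\sum_{r\ge1}\frac{\tilde Z_j(r\beta)}r\le\log J_j+\frac{\kappa e^{\beta\Delta_j}}{1-e^{-\beta}}Z_j(\beta). \tag{5}$$
The inequality uses $\tilde Z_j(r\beta)\le e^{-(r-1)\beta}\tilde Z_j(\beta)$. Thus $Z_N(\beta)$ is finite whenever $Z_1(\beta)$ is. Under (S), this happens for $\beta>m/s'$, which settles that case.

Under (G), (1) gives $\tilde Z_1(\beta)\sim2(a\beta)^{-m}$ as $\beta\to0$. Also $\tilde Z_1(\beta)\le C\beta^{-m}$ for all $\beta>0$, because $\tilde E_{k,l}\ge c(k+1)$. Dominated convergence in (5) yields
$$\log Z_2(\beta)\sim c_0\beta^{-m}.$$
For $j\ge2$ and $\beta\le1$, (5) gives $\log Z_{j+1}(\beta)\le CZ_j(\beta)/\beta$. By induction, for every $\delta>0$ and all small $\beta$,
$$\log Z_N(\beta)\le\exp^{(N-2)}\big((c_0+\delta)\beta^{-m}\big).$$

If $N=2$, take $\beta=(mc_0/E)^{1/d}$, for which $\beta E+c_0\beta^{-m}=\Phi_2(E)$. If $N\ge3$, take $\beta^m=(c_0+2\delta)/\log^{(N-2)}E$. For large $E$ we then have
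$$\log Z_N(\beta)\le E^{(c_0+\delta)/(c_0+2\delta)}=o(\beta E).$$
Letting $\delta\to0$ completes the proof. ∎

### B.2 Proof of Proposition 4.2

The following lemma passes from one layer to the next.

**Lemma B.1.** *Consider a tree architecture with $\sigma_{j+1}$ regular. Let $E$ be large and $1\le q\le\min(E,n_j)$. Let $(\psi_i)$ be centered and orthonormal under a law $P$ on blocks of depth $j$, with $e^{-E_i}\psi_i\in\mathcal C_j$. Let $\mathcal N$ be a set of multi-indices $\nu$ with $|\nu|=q$ and $\sum_i\nu_iE_i\le E/\kappa$, and suppose that $M':=|\mathcal N|^\kappa\le e^E$.*

*Then there are a law $P'$ on blocks of depth $j+1$ and $M'$ centered orthonormal functions $\psi'$ such that*
$$e^{-E}E^{-Cq}(M')^{-1/2}\,\psi'\in\mathcal C_{j+1}.$$
*If $n_j=q$, then $P'=P^{\otimes\kappa q}$.*

*Proof.* Split each row of the array into $q$ groups whose sizes differ by at most one. Fill group $v$ of row $t$ with copies of a single block $V_{t,v}$, where these blocks are independent with law $P$. This defines $P'$. Under $P'$,
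$$A_t^j\psi_i=\sum_{v\le q}\gamma_v\psi_i(V_{t,v}),\qquad\gamma_v\ge\frac1{2q}.$$
For $\boldsymbol\nu=(\nu^1,\dots,\nu^\kappa)\in\mathcal N^\kappa$, put
$$F_{\boldsymbol\nu}=\prod_{t}\prod_i(A_t^j\psi_i)^{\nu_i^t}.$$

Expand this product. It has $\kappa q$ factors, so each term either omits a block or uses every block exactly once. The top ANOVA component of $F_{\boldsymbol\nu}$ is therefore
$$\prod_{t\le\kappa}\Big[\Big(\prod_v\gamma_v\Big)\sum_{\pi\in S_q}\prod_{v\le q}\psi_{i^t_{\pi(v)}}(V_{t,v})\Big],$$
where $i_1^t,\dots,i_q^t$ lists the multiset $\nu^t$. These components are orthogonal for distinct $\boldsymbol\nu$. The sum over $\pi$ has squared norm $q!\,\nu^t!\ge1$. Hence, for all coefficients $c$,
$$\operatorname{Var}\Big(\sum c_{\boldsymbol\nu}F_{\boldsymbol\nu}\Big)^{1/2}\ge(2q)^{-\kappa q}\|c\|_2. \tag{6}$$

Each $Le^{-E_i}A_t^j\psi_i$ belongs to $\mathcal P_j$. Lemma E.2 thus provides $G_{\boldsymbol\nu}\in e^EE^{Cq}\mathcal C_{j+1}$ with
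$$\|G_{\boldsymbol\nu}-F_{\boldsymbol\nu}\|_\infty\le L^{-\kappa q}e^{E-E^2}.$$
Since $q\le E$ and $M'\le e^E$, inequality (6) holds for the $G_{\boldsymbol\nu}$ with an additional factor $1/2$.

The class $\mathcal C_{j+1}$ is bounded and contains a fixed nonzero constant, so centering the $G_{\boldsymbol\nu}$ costs only a constant factor. Take an orthonormal basis of the span of the centered functions. It has $M'$ elements, each with coefficients satisfying $\|c\|_1\le2(2q)^{\kappa q}\sqrt{M'}$. The lemma follows. ∎

We prove the proposition by induction on the depth. Since $\Phi_N((1-\delta)E)\ge(1-\delta)\Phi_N(E)$ for large $E$, it suffices to obtain $e^{-(1+o(1))E}\psi_i\in\mathcal C_N$. Multi-indices can be discarded, and $\Phi_N(E)=o(E)$. By Lemma B.1, it is therefore enough to find admissible $q$ and $\mathcal N$ with
$$q\log E=o(E),\qquad\kappa\log|\mathcal N|\ge(1-o(1))\Phi_N(E). \tag{7}$$

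**Depth two.** Use the uniform law and the harmonics of degree $k\ge\log^2E$. By Lemma E.1, $e^{-a'k}Y_k^l\in\mathcal C_1$ for all these $k$, with $a'=a+o(1)$. Put $x=E/(\kappa a')$.

Let $p(x)$ count the multi-indices on $\{(k,l):k\ge1\}$ with $\sum k\nu_{k,l}\le x$. Their generating function $\prod_{k\ge1}(1-e^{-\beta k})^{-\alpha_k}$ has logarithm asymptotic to $2\zeta(d)\beta^{-m}$, by the computation in Section B.1. Theorem D.2 gives
$$\kappa\log p(x)\sim\kappa d\,(2\zeta(d))^{1/d}(x/m)^{m/d}\sim\Phi_2(E).$$

There are $(\log E)^{O(1)}$ harmonics of degree below $\log^2E$, and each has multiplicity at most $x$. Forbidding them lowers $\log p(x)$ by at most $(\log E)^{O(1)}$. The remaining multi-indices satisfy $|\nu|\le x/\log^2E$. Keeping those with the most frequent value $q$ of $|\nu|$ costs a further $O(\log E)$. Then (7) holds, and $\kappa q\le E$.

**From depth $j\ge2$ to depth $j+1$.** Apply the induction hypothesis at the energy
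$$E'=\begin{cases}m\,c_0^{-1/m}(\log E)^{d/m},&j=2,\\ (\log E)(\log\log E)^2,&j\ge3.\end{cases}$$
It gives $M$ functions with $\log M\sim\Phi_j(E')$. Let $q=\lfloor E/(\kappa E')\rfloor$, so that $q\log E=o(E)$. Let $\mathcal N$ consist of all multi-indices of order $q$ in $M$ variables. Then $|\mathcal N|\ge M^q/q!\ge(M/E)^q$, whence
$$\kappa\log|\mathcal N|\ge(1-o(1))\,E\,\frac{\log M-\log E}{E'}.$$

If $j=2$, then $\Phi_2(E')=d\log E$, and the fraction is asymptotic to $m\log E/E'=(c_0/\log E)^{1/m}$. If $j\ge3$, then $\Phi_j(E')/E'\sim(c_0/\log^{(j-1)}E)^{1/m}$, and $\log E/E'=(\log\log E)^{-2}$ is negligible in comparison. In both cases (7) holds at depth $j+1$. Finally, with $q_j=q$, we have $\prod_{i\le j}(\kappa q_i)\le\kappa qE'\le E$. ∎

## C Regularized Least-Squares and Minimax Rates

For $\lambda\ge1/\ell$, Theorem D.1 and (4) show that the risk of RLS is at most
$$C\Big(\lambda+\frac{M_N(E)}\ell+\frac{e^{-2E}}{\lambda\ell}\Big). \tag{8}$$

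For lower bounds, suppose that $\psi_1,\dots,\psi_M$ are orthonormal in $L^2(P)$ and that
$$f_\theta:=\ell^{-1/2}\sum_i\theta_i\psi_i\in\mathcal F_{\mathcal A}\quad\text{for all }\theta\in\{\pm1\}^M. \tag{9}$$
Theorem D.3 then bounds the minimax risk below by $cM/\ell$, even when $P$ is known.

This bound survives appending layers that have one position, identity pooling, and a ReLU or analytic activation. Indeed, choose $|b|\le L$ with $\sigma'(b)\ne0$. For small fixed $\eta$, the map $x\mapsto L\sigma(b+\eta x)$ is a bi-Lipschitz contraction on the range of the class. Theorem D.3 still applies to its compositions with the $f_\theta$.

### C.1 Proof of Theorem 5.1

For the upper bound, take $\lambda=1/\ell$ and $E=\frac12\log\ell$ in (8), and apply Proposition 4.1.

For the lower bound, apply Proposition 4.2 with $E=(\frac12-\delta)\log\ell$. Then $M=\ell^{o(1)}$, so $M\ell^{-1/2}\le Le^{-E}$ for large $\ell$. Thus (9) holds by absolute convexity. The numbers $q_j$ and $\prod_j(\kappa q_j)$ are at most $\log\ell$, which covers both assertions on tree architectures. Let $\delta\to0$. ∎

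### C.2 Proof of Theorem 5.2

**Lower bound.** It suffices to treat $n=N=1$ and then append layers. Take the $M\asymp K^m$ harmonics of even degree in $[K,2K]$. The $H^s$ norm of $f_\theta$ is $O(K^s\sqrt{M/\ell})$. Under (S), condition (9) therefore holds with $K=c\ell^{1/(2s+m)}$.

The Funk–Hecke coefficients of the ReLU have modulus of order $k^{-(d+2)/2}$ for even $k$ [1, Appendix D]. Hence $f_\theta=\int\langle w,\cdot\rangle_+\,p(w)\,dw$ with $\|p\|_1\le\|p\|_2\le CK^s\sqrt{M/\ell}$, and the same choice of $K$ works under (R). In both cases the risk is at least $c\ell^{-2s/(2s+m)}$.

**Upper bound under (S).** In (8), take $\lambda=\ell^{-(\beta+2)/(2\beta+2)}$ and $e^{-(\beta+2)E}=\lambda$. The risk is then $O(\lambda)$. Any $\beta>m/(s-m/2)$ is allowed, and the exponent tends to $2s/(2s+m)$ as $\beta$ decreases to this value.

**Upper bound under (R).** Fix $\beta>2m/3$. We replace the envelope by dictionaries adapted to the distribution. For a class $\mathcal D$, let
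$$W(\mathcal D)=\sup_Q\ \inf\Big\{\sum_i\|a_i\|_{L^2(Q)}^\beta:\ \mathcal D\text{ lies in the }L^2(Q)\text{-closure of }\operatorname{aco}\{a_i\}\Big\},$$
where $Q$ runs over finitely supported probability measures on the domain, and $(a_i)$ over countable families.

*Step 1: rules for $W$.* The definition shows that $W$ is unchanged by $\overline{\operatorname{aco}}$, homogeneous of degree $\beta$, and subadditive under unions. Also $W(\{h\})\le\|h\|_\infty^\beta$. Moreover,
$$W(\mathcal D_1+\dots+\mathcal D_k)\le k^\beta\sum_iW(\mathcal D_i),\qquad W(A_t^j\mathcal D)\le W(\mathcal D),\qquad W(\mathcal D\mathcal D')\le W(\mathcal D)W(\mathcal D'). \tag{10}$$

The first inequality holds because the sum lies in $k\operatorname{aco}\bigcup_i\mathcal D_i$. For the second, $A_t^j$ is a contraction from $L^2(Q')$ to $L^2(Q)$, where $Q'(X,v)=\sum_uQ(X,u)|\gamma_t^j(u,v)|$ has mass at most one.

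For the third, take a dictionary $(a_i)$ of nonzero elements for $\mathcal D$ under $Q$. For each $i$, take a dictionary $(a'_{ik})_k$ for $\mathcal D'$ under $Q_i=a_i^2Q/\|a_i\|_{L^2(Q)}^2$. The products $a_ia'_{ik}$ form a dictionary for $\mathcal D\mathcal D'$, and
$$\|a_ia'_{ik}\|_{L^2(Q)}=\|a_i\|_{L^2(Q)}\|a'_{ik}\|_{L^2(Q_i)}.$$

*Step 2: $W(\mathcal C_1)<\infty$.* Let $H_w=\{x:\langle w,x\rangle>0\}$. Given $Q$ on the sphere, let $\mu$ be the average of $Q$ and the uniform measure. The metric $\mu(H_w\triangle H_{w'})$ dominates $c\|w-w'\|$. Hemispheres have $O(k^m)$ traces on $k$ points. By Theorem D.4, this metric therefore has $2^{-j}$-nets $\mathcal W_j$ of size $O(2^{jm})$.

Give each point of $\mathcal W_j$ a nearest parent in $\mathcal W_{j-1}$. For a unit vector $w$, choose a nearest $w_J\in\mathcal W_J$, with $J$ so large that $H_w$ and $H_{w_J}$ agree on the support of $Q$. Let $w_{J-1},\dots,w_0$ be its ancestors. Then $\|w-w_j\|\le C2^{-j}$.

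Put $\chi_0=\mathbf 1_{H_{w_0}}$ and $\chi_j=\mathbf 1_{H_{w_j}}-\mathbf 1_{H_{w_{j-1}}}$. The function $\chi_j$ depends only on $j$ and $w_j$. On the support of $Q$,
$$\langle w,x\rangle_+=\sum_{j\le J}\chi_j(x)\big(\langle w_j,x\rangle+\langle w-w_j,x\rangle\big).$$
The set $\{\chi_j\ne0\}$ has $Q$-measure $O(2^{-j})$, and $|\langle w_j,x\rangle|\le C2^{-j}$ on it.

The $j$-th term is thus a combination, with bounded coefficients, of $\chi_j\langle w_j,x\rangle$ and the $d$ functions $2^{-j}\chi_jx_i$. As $w$ varies, there are $O(2^{jm})$ such atoms, each of norm $O(2^{-3j/2})$. Multiplying the atoms of level $j$ by $C(j+1)^2$ gives a dictionary. Hence
$$W(\mathcal C_1)\le C\sum_j(j+1)^{2\beta}\,2^{j(m-3\beta/2)}<\infty.$$

*Step 3: analytic layers.* Call a class *tame* if it is totally bounded in the uniform norm and has the following property: for every $\eta>0$ and $\varepsilon\in(0,1)$, it lies within uniform distance $\varepsilon$ of a class with $W\le C_\eta\varepsilon^{-\eta}$. The covering numbers and $C_\eta$ are required to be bounded independently of $\mathcal A$.

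The class $\mathcal C_1$ is tame. By Step 1, tameness is preserved by pooling, scaling, finite unions, finite sums and $\overline{\operatorname{aco}}$. We show that if $\mathcal H$ is tame and $\sigma$ is analytic, then $\sigma\circ\mathcal H$ is tame. Total boundedness is clear.

Fix $\eta$, and let $\delta\le1/4$ be small. Write $h\in\mathcal H$ as $h_0+r$, where $h_0$ belongs to a finite $\delta$-net of $\mathcal H$ and $\|r\|_\infty\le\delta$. The class $\mathcal H-\mathcal H$ is tame. Taking differences of approximations of $r$ with accuracies $\delta^2,\delta^3,\dots$, we obtain
$$r=\sum_{j\ge1}r_j,\qquad\|r_j\|_\infty\le2\delta^j,\qquad r_j\in\mathcal D_j,\qquad W(\mathcal D_j)\le C_\eta\delta^{-2\eta j},$$
with $C_\eta$ independent of $\delta$. Taylor's formula gives the absolutely convergent expansion
$$\sigma(h)=\sum_{q\ge0}\frac{\sigma^{(q)}(h_0)}{q!}\sum_{j_1,\dots,j_q\ge1}r_{j_1}\cdots r_{j_q},\qquad\Big\|\frac{\sigma^{(q)}(h_0)}{q!}\Big\|_\infty\le C^{q+1}.$$

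At most $2^k$ terms have $j_1+\dots+j_q=k$, and each of them has $q\le k$. Keep the terms with $k\le K$. The error is at most $C(C_1\delta)^K$. By (10) and a union over the net, the truncated sums form a class with $W\le C_\delta(C_2\delta^{-2\eta})^K$. Here $C_1$ and $C_2$ do not depend on $\delta$.

Choose $\delta$ with $C_1\le\delta^{-1/2}$ and $C_2\le\delta^{-\eta}$. The error is now $O(\delta^{K/2})$ and $W=O(\delta^{-3\eta K})$. Accuracy $\varepsilon$ is thus reached with $W=O(\varepsilon^{-6\eta})$. Since $\eta$ is arbitrary, $\sigma\circ\mathcal H$ is tame. By induction, $\mathcal F_{\mathcal A}$ is tame.

*Step 4: least-squares.* We use offset complexities, as in [10]. Let $\hat f$ minimize the empirical squared error over the compact class $\mathcal F_{\mathcal A}$. Let $\langle\cdot,\cdot\rangle_\ell$ be the normalized inner product on $\mathbb R^\ell$. Let $h$ range over $\mathcal F_{\mathcal A}-f$, which is bounded by a constant $R$. The definition of $\hat f$ gives
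$$\|\hat f-f\|_\ell^2\le\sup_h\big(4\langle\xi,h\rangle_\ell-\|h\|_\ell^2\big).$$
With independent signs $\theta$, symmetrization and the contraction principle with an additive term [16] give
$$\mathbb E\sup_h\big(\|h\|_{L^2(P)}^2-3\|h\|_\ell^2\big)\le2\,\mathbb E\sup_h\big(2\langle\theta,h^2\rangle_\ell-\|h\|_\ell^2\big)\le2\,\mathbb E\sup_h\big(4R\langle\theta,h\rangle_\ell-\|h\|_\ell^2\big).$$
It remains to bound $\mathbb E\sup_h(C\langle\xi,h\rangle_\ell-\|h\|_\ell^2)$, for Gaussian or sign variables $\xi$, conditionally on the design.

Apply tameness with $\varepsilon=1/\ell$, taking for $Q$ the empirical measure. Order the resulting atoms so that $\|a_i\|_\ell\le\ell^{o(1)}i^{-1/\beta}$. Let $\Pi$ project onto the span of the first $M$ atoms. Then
$$\langle\xi,h\rangle_\ell\le\|\Pi\xi\|_\ell\|h\|_\ell+2\sup_{i>M}|\langle\xi,(I-\Pi)a_i\rangle_\ell|+\tfrac2\ell\|\xi\|_\ell .$$
We have $\mathbb E\|\Pi\xi\|_\ell^2\le M/\ell$. Apply the sub-Gaussian maximal inequality to dyadic blocks of indices $i$. For $M\le\ell$, the risk is then at most
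$$C\frac M\ell+\ell^{-1/2+o(1)}M^{-1/\beta}.$$
The choice $M=\lceil\ell^{\beta/(2\beta+2)}\rceil$ gives the exponent $(\beta+2)/(2\beta+2)$. This tends to $(d+2)/(2d+1)$ as $\beta$ decreases to $2m/3$. ∎

### C.3 Proof of Theorem 5.3

It suffices to treat $N=2$. Fix $D$ and take the tree architecture with $n_1=D$. By Lemma E.1, $\mathcal C_1$ contains $D$ linearly independent nonconstant harmonics $g_1,\dots,g_D$.

The vectors $(\partial_vg_i(x))_{i\le D}$, over points $x$ and tangent directions $v$, span $\mathbb R^D$. Otherwise a nontrivial combination of the $g_i$ would be constant. Choose $D$ pairs $(x,v)$ that give a basis, and move the $D$ patches of the first row along the corresponding geodesics. By the inverse function theorem, $y=(A_1^1g_i)_{i\le D}$ covers a cube of some side $r>0$. Choose $P$ so that $y$ is uniform on this cube.

The $M=K^D$ functions $\psi_k=\sqrt2\cos(2\pi\langle k,y\rangle/r)$, for $k\in\{1,\dots,K\}^D$, are orthonormal. Each has the form $F(p)$ with $p\in\mathcal P_1$, $|p|\le L$ and $\|F\|_{C^2}\le C_DK^2$. The identity
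$$F(p)=F(-L)+F'(-L)(p+L)_++\int_{-L}^LF''(b)(p-b)_+\,db$$
shows that $\psi_k\in C_DK^2\,\mathcal C_2$. Hence (9) holds when $K^{D+2}\le c_D\sqrt\ell$, and
$$\mathfrak R_\ell\ge c_D\,\ell^{-1+D/(2D+4)}.$$
Let $D\to\infty$. ∎

## D Useful Theorems

**Theorem D.1** ([18, Theorem 1], in its Hilbert space form). *Let $z$ be a random vector with $\|z\|\le R$ and $\Sigma=\mathbb E[z\otimes z]$. Suppose that $\mathbb E[Y\mid z]=\langle w,z\rangle$ and $\operatorname{Var}(Y\mid z)\le1$. The expected excess risk of ridge regression on $\ell$ examples is at most*
$$\Big(1+\frac{R^2}{\lambda\ell}\Big)^2\Big(\lambda\|w\|^2+\frac1\ell\operatorname{Tr}\big[\Sigma(\Sigma+\lambda)^{-1}\big]\Big).$$

**Theorem D.2** (Hardy–Ramanujan [8]). *Let $b_k\ge0$ and $A,m>0$. If $\log\sum_kb_ke^{-\beta k}\sim A\beta^{-m}$ as $\beta\to0$, then $\log\sum_{k\le x}b_k\sim(m+1)A^{1/(m+1)}(x/m)^{m/(m+1)}$ as $x\to\infty$.*

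**Theorem D.3** (Assouad; from [24, Theorem 2.12]). *Let $H$ be the Hamming distance on $\{\pm1\}^M$. Suppose that $c\,H(\theta,\theta')\le\ell\|f_\theta-f_{\theta'}\|_{L^2(P)}^2\le4H(\theta,\theta')$ for all $\theta,\theta'$. With standard Gaussian noise, every estimator has risk at least $c'cM/\ell$ at some $f_\theta$, where $c'>0$ is absolute.*

**Theorem D.4** (Haussler [9]; see [15, Section 5.3]). *If a family of measurable sets has at most $Ck^m$ traces on any $k$ points, then for every probability measure $\mu$ it has a $\delta$-net of size $O(\delta^{-m})$ for the distance $\mu(\cdot\,\triangle\,\cdot)$. The constant depends only on $C$ and $m$.*

## E Technical Lemmas

**Lemma E.1.** *Let $\mathcal G$ be a uniformly bounded, $O(d)$-invariant set of continuous functions. Then $\frac{\omega_k}{2\alpha_k}Y_k^l\in\overline{\operatorname{aco}}\,\mathcal G$.*

*Proof.* We may assume $\omega_k>0$. Choose $g\in\mathcal G$ such that $h=\Pi_kg$ has norm at least $\omega_k/2$. The spaces of harmonics are inequivalent, absolutely irreducible representations of $O(d)$. Schur's orthogonality relations give
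$$\int_{O(d)}\langle Y_k^l,h\circ O\rangle\;g\circ O\;dO=\frac{\|h\|_2^2}{\alpha_k}Y_k^l .$$
The weight in this integral is bounded by $\|h\|_2$, which proves the claim. ∎

**Lemma E.2.** *Let $\sigma_{j+1}$ be regular, $E$ large and $1\le r\le\kappa E$. For any $p_1,\dots,p_r\in\mathcal P_j$, there is $G\in E^{Cr}\mathcal C_{j+1}$ with $\|G-p_1\cdots p_r\|_\infty\le e^{-E^2}$.*

*Proof.* With independent signs $\theta_i$, polarization gives
$$p_1\cdots p_r=\frac{r^r}{r!}\,\mathbb E\Big[\theta_1\cdots\theta_r\Big(\frac1r\sum_i\theta_ip_i\Big)^r\Big].$$
Here $r^r/r!\le e^r$, and each average $p=\frac1r\sum_i\theta_ip_i$ belongs to $\mathcal P_j$. We approximate $p^r$.

Let $R$ bound $\mathcal P_j$, and let $b$ attain the maximum in (2) for $q=r$. By analyticity there is $\rho\in(0,1]$, independent of $b$, such that for $|x|\le1$,
$$\sigma_{j+1}(b+\rho xp)=\sum_{i\ge0}a_ix^ip^i,\qquad|a_i|R^i\le C2^{-i}.$$
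By (2), $|a_r|\ge E^{-Cr}$.

Let $K=\lceil E^3\rceil$. By Markov's inequality, the coefficient of $x^r$ in a polynomial of degree at most $K$ is bounded by $K^{2r}$ times its supremum on $[-1,1]$. The Hahn–Banach theorem gives a signed measure $\mu$ on $[-1,1]$ with total variation at most $K^{2r}$ and with $\int x^i\,d\mu=\mathbf 1\{i=r\}$ for $i\le K$.

The function $a_r^{-1}\int\sigma_{j+1}(b+\rho xp)\,d\mu(x)$ belongs to $E^{Cr}\mathcal C_{j+1}$. It differs from $p^r$ by at most $E^{Cr}2^{-K}$, which is below $e^{-r-E^2}$ for large $E$. ∎

**Lemma E.3.** *The activations listed after (2) are regular. The tanh first layer satisfies (G) with $a=\operatorname{arcsinh}(\pi/(2L_1))$.*

*Proof.* By Chebyshev's theorem, a nonzero integer polynomial of degree $k$ has supremum at least $(|I|/4)^k$ on an interval $I$. For tanh, logistic and softplus, $\sigma^{(q)}$ is such a polynomial, of degree at most $q+1$, in the tanh or logistic function. For erf and GELU with $q\ge2$, it is a fixed Gaussian function times such a polynomial in $b$. This gives (2). The exponential is immediate.

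For the first layer, the functions $x\mapsto\tanh(\|w\|x+b)$ are uniformly bounded on each strip $|\operatorname{Im}x|\le y<\pi/(2L_1)$. This strip contains the Bernstein ellipse of parameter $e^{\operatorname{arcsinh}y}$. Bernstein's approximation theorem gives $\limsup\omega_k^{1/k}\le e^{-a}$.

For the converse, let $\mu$ be the law of one coordinate on the sphere, and let $p_k$ be its orthonormal polynomials. Then, for $|b|\le L_1$,
$$\omega_k\ge\Big|\int\tanh(L_1x+b)\,p_k(x)\,d\mu(x)\Big|.$$
The nearest poles are $z=(-b+i\pi/2)/L_1$ and $\bar z$, with residue $1/L_1$. After their polar parts are removed, the function is uniformly bounded on a wider strip. It therefore contributes $O(e^{-a_1k})$ for some $a_1>a$. By orthogonality, the two poles contribute
$$\frac2{L_1}\operatorname{Re}\frac{I_k(z)}{p_k(z)},\qquad I_k(z)=\int\frac{p_k(x)^2}{x-z}\,d\mu(x),\qquad\operatorname{Im}I_k(z)\ge c>0.$$

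The zeros of $p_k$ lie in $[-1,1]$. Hence the argument of $p_k(z)$ moves monotonically, at speed at least $ck$, as $b$ varies. The argument of $I_k(z)$ stays in $(0,\pi)$. The quotient is therefore real for some $b=O(1/k)$.

Finally, $|p_k(z)|^{1/k}\to|z+\sqrt{z^2-1}|$ locally uniformly off $[-1,1]$ [23, Chapter 8]. This limit equals $e^a$ at $b=0$, so $\liminf\omega_k^{1/k}\ge e^{-a}$. ∎
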